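# The Least Safe Coupling Gain for Finite-Time Formation Transitions: Approximable within $O(n^2)$, NP-Hard within $n^{2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purswani, Agarwal and Tiwari recently gave an offline rule for selecting a coupling gain that certifies collision avoidance and connectivity during finite-time formation tracking. The rule is conservative, which raises the questions of how much it loses and whether a finer analysis can recover the loss. This paper answers both in the worst case, for scalar gains that must be safe for every initial error with bounded disagreement and arbitrary centroid. For fixed physical parameters and $n$ agents, the rule exceeds the least safe gain by a factor $O(n^2)$, and this order is attained. For every $0<\varepsilon<1$, it is NP-hard to distinguish planar maneuvers on which all gains $m\ge n^{\varepsilon}$ are safe from those on which all gains $m\le n^{2-\varepsilon}$ permit a collision. Hence no polynomial-time rule guarantees a factor $O(n^{2-\varepsilon})$ unless P = NP, and no system of short, efficiently checkable certificates does so unless NP = coNP. The hard maneuvers use the unmodified protocol and its benchmark radii. Their plans are $C^1$, with speed polynomial in $n$ and smallest clearance $1/n$.

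## I. Introduction

A team of agents that changes formation must avoid collisions and keep its communication network connected while its tracking errors decay [2]. Purswani, Agarwal and Tiwari [1] showed that, for a finite-time tracking protocol, both requirements can be certified offline. Their rule selects a coupling gain from the planned clearance, the initial disagreement, and the algebraic connectivity of a spanning sub-graph.

Larger gains cost control effort, so the conservatism of the rule matters. In the compression experiment of [1], the rule asks for a gain above about $54$, although $30$ is safe from the simulated initial state. The rule also ignores every link outside the selected sub-graph. One might therefore expect a computation that uses the whole plan to certify a nearly minimal gain.

Earlier work gives sufficient conditions for collision avoidance and connectivity under other controllers [3], [4]. NP-hardness is known for stability of simple hybrid and switched systems [5], [6], consensus under arbitrary switching [7], collision avoidance for polynomial vector fields [8], and connectivity of static points with uncertain positions [9]. In [5]–[8], the hard problem is written into freely chosen matrices or vector fields. In contrast, the protocol here is fixed, its disagreement never increases, and every sufficiently large gain is safe. To the author's knowledge, no approximation guarantee or inapproximability bound was known for its least safe gain.

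This paper shows that the rule of [1] already has the best worst-case exponent available to polynomial-time methods, unless P = NP. The contributions, for scalar gains and fixed physical parameters, are as follows.

1. We prove a necessary gain condition for safety over all initial errors with bounded disagreement and arbitrary centroid. It places the rule within a factor $O(n^2)$ of optimal, and we show that this order is attained.
2. We encode graph coloring in a fast planar maneuver. If the graph is not 3-colorable, incidental links dissipate every admissible disagreement quickly. If it is, an open set of initial errors avoids these links and ends in a collision.
3. We exclude a factor $O(n^{2-\varepsilon})$ for polynomial-time rules unless P = NP, and for polynomial-size certificates unless NP = coNP.

## II. Background and Problem Definition

Consider $n\ge2$ agents at positions $x_i\in\mathbb R^d$, with $C^1$ planned positions $q_i(t)$ for $t\ge0$. Write
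$$\delta_i=x_i-q_i,\qquad e_{ij}=\delta_i-\delta_j,\qquad \bar\delta=\tfrac1n\textstyle\sum_i\delta_i,\qquad \eta_i=\delta_i-\bar\delta .$$
The stacked vector $\boldsymbol\eta$ is the disagreement. With coupling matrix $mI_d$, $m\ge0$, the protocol of [1] gives
$$\dot\delta_i=-\delta_i-\Phi_\beta(\delta_i)-m\sum_{j}w_{ij}e_{ij}.\tag{1}$$
Here $\Phi_\beta$ applies $z\mapsto\operatorname{sign}(z)|z|^\beta$ to each coordinate, and $0<\beta<1$. The weight is $w_{ij}=(\|x_i-x_j\|^\nu+\varepsilon_w)^{-1}$ if $\|x_i-x_j\|\le R_c$ and zero otherwise, with $\nu\ge1$ and $\varepsilon_w>0$. Put $\underline w=(R_c^\nu+\varepsilon_w)^{-1}$.

Solutions are taken in the Filippov sense. The vector field is measurable with linear growth, so solutions exist forward and backward from every state [10]. At almost every time, a solution satisfies (1) with symmetric effective weights $\widetilde w_{ij}$. These equal $w_{ij}$, except at distance exactly $R_c$, where they lie in $[0,\underline w]$. As in [1],
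$$\frac12\frac{d}{dt}\|\boldsymbol\eta\|^2=-\|\boldsymbol\eta\|^2-\frac1n\sum_{i<j}e_{ij}^{\mathsf T}\big(\Phi_\beta(\delta_i)-\Phi_\beta(\delta_j)\big)-m\sum_{i<j}\widetilde w_{ij}\|e_{ij}\|^2,\tag{2}$$
and all three terms on the right are nonpositive. Also,
$$\sum_{i<j}\|e_{ij}\|^2=n\|\boldsymbol\eta\|^2,\qquad \|e_{ij}\|\le\sqrt2\,\|\boldsymbol\eta\|.\tag{3}$$

A *maneuver* consists of a plan $q$, a connected spanning graph $\mathcal H$, and a disagreement bound $\rho_0$. For a collision threshold $d_{\rm safe}>0$, its clearance is
$$s(t)=\min\Big\{\min_{i<j}\|q_i-q_j\|-d_{\rm safe},\ R_c-\max_{ij\in\mathcal H}\|q_i-q_j\|\Big\}.$$

**Assumption 1.** The plan is eventually constant, $s(t)>0$ for all $t$, and $0<\rho_0<s(0)$.

A solution is *admissible* if $\sqrt2\|\boldsymbol\eta(0)\|\le\rho_0$. The centroid error $\bar\delta(0)$ is unrestricted. By (2) and (3), admissible solutions have $\|e_{ij}\|\le\rho_0$ at all times.

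A gain is *safe* if every admissible solution keeps all distances above $d_{\rm safe}$ and all edges of $\mathcal H$ shorter than $R_c$. Let $m^*$ be the infimum of the safe gains. With $\lambda_2$ the second-smallest Laplacian eigenvalue of $\mathcal H$, define
$$\gamma=\sup_{t>0}\frac{\ln(\rho_0/s(t))}{t},\qquad m_{\mathcal H}=\frac{[\gamma-1]_+}{\underline w\,\lambda_2}.\tag{4}$$
Theorem 3 of [1] and its proof show that every $m>m_{\mathcal H}$ is safe. The rule in [1] stops the supremum at the settling-time bound. That bound grows with the centroid error, so all $t>0$ are included here.

For computational statements, the parameters $d,\beta,\nu,\varepsilon_w$ and the rational radii $d_{\rm safe},R_c$ are fixed. The input lists $\mathcal H$, a rational $\rho_0$, rational waypoint formations, and a rational duration $h$. A *move* from formation $q'$ to $q''$ follows $q'+(3\theta^2-2\theta^3)(q''-q')$, where $\theta$ runs linearly from $0$ to $1$ in time $h$. The plan visits the waypoints in order and then rests, so it is $C^1$.

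A gain rule has *ratio* $\alpha(n)$ if it always returns a safe gain $m\le\alpha(n)(1+m^*)$. The added $1$ avoids numerical questions near $m^*=0$ and only strengthens the hardness results.

A *certificate system* is a polynomial-time verifier that accepts a maneuver, a gain, and a certificate only when the gain is safe. It has ratio $\alpha(n)$ if, for every maneuver, it accepts some gain $m\le\alpha(n)(1+m^*)$ with gain and certificate of polynomial size.

**Problem statement:** Determine

(i) the ratio of rule (4);

(ii) the best ratio of a polynomial-time rule; and

(iii) the best ratio of a certificate system.

## III. A Necessary Coupling Gain

This section shows that the rate $\gamma$ also limits the gain from below. The proof runs the protocol backward from a constraint violation. Define
$$\Lambda=\frac{2\,(1+2R_c/d_{\rm safe})^d}{d_{\rm safe}^\nu+\varepsilon_w}.$$

**Theorem 1 (Conservatism of the gain rule).** *Every maneuver satisfying Assumption 1 has*
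$$\frac{[\gamma-1]_+}{\Lambda}\le m^*\le m_{\mathcal H}\le\frac{\Lambda}{\underline w\lambda_2}\,m^*\le\frac{\Lambda n^2}{4\underline w}\,m^*.$$

*Proof.* Fiedler's bound [11] gives $\lambda_2\ge2(1-\cos(\pi/n))\ge4/n^2$, so only the first inequality needs proof.

If all distances are at least $d'$, volume comparison shows that each agent has at most $(1+2R_c/d')^d-1$ others within range. The largest Laplacian eigenvalue is at most twice the largest weighted degree. We can therefore fix $d'<d_{\rm safe}$ such that, whenever all distances are at least $d'$,
$$\sum_{i<j}\widetilde w_{ij}\|e_{ij}\|^2\le\Lambda\|\boldsymbol\eta\|^2.$$

Suppose $1+m\Lambda<\gamma$. Choose $\gamma'<\gamma$ and $A>0$ with $1+\beta A^{\beta-1}+m\Lambda\le\gamma'$. By (4), there is a first time $t_*>0$ at which $s(t_*)=\rho_0e^{-\gamma't_*}$. Let the pair $i,j$ attain the clearance at that time.

Choose $\eta_i(t_*)=-\eta_j(t_*)$ of length $s(t_*)/2$, parallel to $q_i-q_j$, so that the actual distance is $d_{\rm safe}$ or $R_c$, as appropriate. Set the other $\eta_k(t_*)$ to zero, and every coordinate of $\bar\delta(t_*)$ to $A+\rho_0$. Take a solution through this state. We claim that on $[0,t_*]$,
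$$\sqrt2\|\boldsymbol\eta(t)\|\le\rho_0e^{-\gamma't},\qquad \bar\delta(t)\ge A+\rho_0\ \text{ coordinatewise}.\tag{5}$$

The claim holds at $t_*$. Suppose it holds at $t_1\in(0,t_*]$. Since $\rho_0e^{-\gamma't_1}\le s(t_1)$, all distances exceed $d'$. All error coordinates also exceed $A$. These strict inequalities persist on a short interval ending at $t_1$.

On that interval, every coordinate of $\bar\delta$ is decreasing. Moreover, $\Phi_\beta$ has slope at most $\beta A^{\beta-1}$ there, so (2) and (3) give $\frac{d}{dt}\|\boldsymbol\eta\|^2\ge-2\gamma'\|\boldsymbol\eta\|^2$. Thus (5) extends backward over the interval. Since (5) is a closed condition, it extends to $t=0$.

The solution is admissible and violates a constraint at $t_*$. Hence $m$ is unsafe. ∎

**Remark 1.** Ratio $O(n^2)$ is achieved in polynomial time. In (4), replace the logarithm by the piecewise-linear function of $s$ that equals $k$ at $2^{-k}\rho_0$, $k=0,1,\dots$, and vanishes for $s\ge\rho_0$. This multiplies $\gamma\ge0$ by a factor in $[1,2]$. Only polynomially many pieces occur, because the extreme squared distances along a move are rationals of polynomial size. Root isolation in one variable then gives a rational $\hat\gamma\in[\gamma,2\gamma+1]$. For a fixed rational $C\ge1/\underline w$, the gain $C(\hat\gamma+1)n^2$ is safe, and it is $O(n^2)(1+m^*)$ by Theorem 1.

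## IV. A Maneuver That Encodes Graph Coloring

A link is absent exactly when the relative error lies outside a disk whose center is set by the plan. This section combines these nonconvex conditions into a coloring problem and gives a maneuver that tests them repeatedly.

Take $d=2$, $d_{\rm safe}=1$ and $R_c=6$, as in the experiments of [1], with arbitrary fixed $\beta,\nu,\varepsilon_w$. Let $G$ be a graph on $\{1,\dots,N\}$, with $N\ge4$. Table I lists the other parameters. The constant $n_0\ge10^8$ is sufficiently large and depends only on $\nu$ and $\varepsilon_w$.

**Table I. Parameters of the construction.**

| Parameter | Value | Description |
|---|---|---|
| $n$ | $2N\ell\ge n_0N^2$, with $\ell$ an integer | Number of agents |
| $\mathcal H$ | Cycle $1,2,\dots,n$ | Sub-graph to preserve |
| $\rho_0$ | $1/100$ | Disagreement bound |
| $r$ | $1/n$ | Length unit and final clearance |
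| $\tau$ | $1/(1000N)$ | Duration of the motion |
| $J$ | $n^6$ | Number of rounds |

### A. Coloring Constraints on Relative Errors

Divide the agents, in order, into $2N$ blocks of $\ell$ agents. Block $2k-1$ is the *core* of vertex $k$. Two agents form a *conflict pair* if they lie in the cores of adjacent vertices of $G$.

For $\phi\in\mathbb R^N$, let $E\phi\in\mathbb R^n$ equal $\phi_k$ on core $k$ and interpolate linearly along the cycle between consecutive cores. Set
$$b=E(40r,80r,\dots,40Nr),\qquad b_{ij}=b_i-b_j.$$
Write $e_{ij}=(\xi,\zeta)$. The pair $\{i,j\}$ is

- *flagged* if $|\zeta|\ge r$, or $|\xi-b_{ij}|\ge18r$, or it is a conflict pair with $|\xi-b_{ij}|\le6r$;
- *clear* if $|\zeta|\le2r^3$ and $|\xi-b_{ij}|\le17r$, and in addition $|\xi-b_{ij}|\ge7r$ when it is a conflict pair.

Neither definition depends on the order of $i$ and $j$. Colors are represented by separated real numbers, as in frequency assignment [12].

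**Lemma 1 (Flagged pairs carry the disagreement).** *If $G$ is not 3-colorable, every error vector satisfies*
$$\sum_{\{i,j\}\text{ flagged}}\|e_{ij}\|^2\ge\frac{n}{400N^4}\|\boldsymbol\eta\|^2.$$

*Proof.* Choose one representative from each block, and let $D$ be the diameter of their errors. We first show that some flagged pair of representatives has $\|e_{ij}\|\ge D/(10N)$. The argument uses the familiar fact that a graph or its complement has small diameter.

Suppose two representatives are not joined by a path of at most two unflagged pairs of representatives. Then they form a flagged pair, and every other representative is flagged with one of them. Any two representatives are thus joined by at most three flagged pairs. Hence some flagged pair has $\|e_{ij}\|\ge D/3$.

Otherwise, the triangle inequality gives $|\xi-b_{ij}|<36r$ and $|\zeta|<2r$ for all pairs of representatives. Thus $D\le40(N-1)r+38r\le40Nr$. Representatives of distinct cores have $|b_{ij}|\ge40r$, so they satisfy $\|e_{ij}\|\ge4r\ge D/(10N)$.

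It remains in this case to show that some pair of core representatives is flagged. Suppose none is, and put $z_k=\delta_{i,1}-b_i$ for the representative $i$ of core $k$. Any two of these numbers differ by less than $18r$, and those of adjacent vertices differ by more than $6r$. Then $\lfloor(z_k-\min z)/(6r)\rfloor$ is a proper 3-coloring, a contradiction.

Now choose the representatives uniformly and independently. A given pair is chosen with probability at most $\ell^{-2}$, so
$$\ell^{-2}\sum_{\text{flagged}}\|e_{ij}\|^2\ge\frac{\mathbb E D^2}{100N^2}.$$
Let $\mu_a$ be the mean error of block $a$, and $i_a$ its representative. Jensen's inequality gives $\mathbb E\|\delta_{i_a}-\mu_{a'}\|^2\le\mathbb ED^2$ for $a\ne a'$. The same bound follows for $a=a'$, because the mean minimizes mean squared distance. Therefore
$$\|\boldsymbol\eta\|^2\le\sum_i\|\delta_i-\mu_1\|^2\le n\,\mathbb ED^2.$$
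Substituting $\ell=n/(2N)$ finishes the proof. ∎

### B. Probes at the Communication Radius

Assign to each ordered pair $(i,j)$ the intervals
$$I^1_{ij}=[\,b_{ij}+17.5r,\ 2\rho_0\,],\qquad I^2_{ij}=[\,-2\rho_0,\ b_{ij}-17.5r\,].$$
For a conflict pair, let $I^3_{ij}=[\,b_{ij}-6.5r,\ b_{ij}+6.5r\,]$. For other pairs, let $I^3_{ij}=I^1_{ij}$.

Each interval has the form $I=[c-a,c+a]$ with $|c|,a\le0.02$. Its *probe* is the vector $p(I)=(-c,Y)$, where $Y\in[5.99,6.01]$ is a rational of $O(\log n)$ bits with $|Y^2+a^2-36|\le r^3$. The plan will use probes as planned relative positions.

**Lemma 2 (Probes detect flagged pairs).** *Suppose $\|e_{ij}\|\le\rho_0$.*

*(a) If the pair is flagged, then after possibly exchanging $i$ and $j$, one of its three intervals satisfies $\|p(I)+e_{ij}\|^2\le36-r^2$.*

*(b) If the pair is clear, then $\|X+e_{ij}\|^2\ge36+r^2$ for each of its intervals $I$ and every $X$ on the segment from $p(I)$ to $(0,7)$.*

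*Proof.* Let $Q_I(\xi)=(\xi-c)^2-a^2$, the monic quadratic that vanishes at the endpoints of $I$. Then
$$\Big|\,\|p(I)+e_{ij}\|^2-36-Q_I(\xi)-\zeta(2Y+\zeta)\Big|\le r^3.\tag{6}$$

(a) Order the pair so that $\zeta\le0$. Then $\zeta(2Y+\zeta)\le-11|\zeta|$. There are three cases.

- If $|\xi-b_{ij}|\ge18r$, then $I^1_{ij}$ or $I^2_{ij}$ has $Q_I(\xi)\le-r\rho_0/2\le-6r^2$.
- If the pair is a conflict pair with $|\xi-b_{ij}|\le6r$, then $I^3_{ij}$ has $Q_I(\xi)\le-6r^2$.
- Otherwise $|\zeta|\ge r$ and $|\xi-b_{ij}|<18r$. Then $I^1_{ij}$ has $Q_I(\xi)\le36r\cdot3\rho_0\le2r$, so $Q_I(\xi)-11|\zeta|\le-9r$.

In each case (6) gives the claim.

(b) For the first two intervals, $Q_I(\xi)\ge r\rho_0/2\ge6r^2$. For the third interval of a conflict pair, $Q_I(\xi)\ge(7^2-6.5^2)r^2\ge6r^2$. Since $|\zeta|\le2r^3$, (6) proves the claim at $X=p(I)$. Finally,
$$(p(I)+e_{ij})^{\mathsf T}\big((0,7)-p(I)\big)=c(\xi-c)+(Y+\zeta)(7-Y)>0,$$
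so the norm increases along the segment toward $(0,7)$. ∎

### C. The Conveyor Formation

The cycle circulates on a two-row track, so that agents meet as in the circle schedule for a round-robin tournament. For $u\in\mathbb R/n\mathbb Z$, represented in $(-n/2,n/2]$, let
$$P_y(u)=\Big(4.5\,|u|,\ \ y\operatorname{sign}(u)\min\{1,\ |u|,\ n/2-|u|\}\Big).$$
The formation $F(\sigma,y)$ places agent $i$ at $P_y(i+\sigma)$. It is affine in $y$, and affine in $\sigma$ between consecutive integers. Below, *neighbors* are neighbors in $\mathcal H$.

For $\sigma\in\frac12\mathbb Z$, agent $i$ *faces $j$ from above* if $i+\sigma\equiv u$ and $j+\sigma\equiv-u$ for some $u\in[1,n/2-1]$. Every ordered pair of non-neighbors faces at some phase: take $u=\frac12((i-j)\bmod n)$ and $\sigma\equiv u-i$.

For $k=1,2,3$, the $k$-th *probe formation* at phase $\sigma$ is obtained from $F(\sigma,3)$ by moving the upper agent $i$ of each facing pair so that $q_i-q_j=p(I^k_{ij})$. Each displacement is at most $0.03$.

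The plan starts at $F(0,3.5)$. One *round* performs the following for $\sigma=0,\frac12,\dots,n-\frac12$.

1. For $k=1,2,3$, move to the $k$-th probe formation, hold it for one move, and return to $F(\sigma,3.5)$.
2. Move to $F(\sigma+\frac12,3.5)$.

A round has $20n$ moves. After $J$ rounds, the plan moves to $F(\sigma_f,3.5)$, where $\sigma_f=(1+r)/9$. Its last move compresses the formation into the single file $F(\sigma_f,0)$. Each move lasts $h=\tau/(20nJ+2)$, so
$$nJh\ge\tau/21.\tag{7}$$
The waypoint list can be written in time polynomial in $n$.

**Lemma 3 (Geometry of the plan).**

*(a) Neighbors always have planned distance at most $5.8$. Before the last move, all planned distances are at least $2.9$, and non-neighbors are at least $6.2$ apart, except for facing pairs during step 1.*

*(b) The clearance is at least $0.2$ before the last move and at least $r$ always. At time $\tau$, $q_i-q_{n-i}=(1+r,0)$ for $1\le i<n/2$. Assumption 1 holds, and*
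$$1000N\ln(n/100)\le\gamma\le2000N\ln n,\qquad m_{\mathcal H}\le n^{11/4}.$$

*(c) If $m\le n^{11/4}$, then along any admissible solution each $e_{ij}$ varies by at most $r^3$ during a round or a single move.*

*Proof.* (a) In $F(\sigma,y)$ with $0\le y\le3.5$, neighbors have horizontal gap at most $4.5$ and vertical gap at most $3.5$. Their distance is below $5.71$.

Before the last move, the relevant formations have either $y=3.5$, or $\sigma\in\frac12\mathbb Z$ and $3\le y\le3.5$. Neighbors on the same side of the track have horizontal gap $4.5$. Neighbors that straddle an end have vertical gap $y\ge3$. Non-neighbors on the same side have horizontal gap at least $9$.

Consider non-neighbors at track coordinates $u$ and $-u'$, where $u,u'\in[0,n/2]$ and $2\le u+u'\le n-2$. If $|u-u'|\ge3/2$, their horizontal gap is at least $6.75$. Otherwise there are two cases.

- Both $u$ and $u'$ lie in $[1,n/2-1]$. The vertical gap is $2y$, which is $7$ when $y=3.5$. When $\sigma\in\frac12\mathbb Z$, the difference $u-u'$ is an integer, so the pair is facing or at least $7.5$ apart.
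- Up to symmetry, $u=1-\theta$ with $0<\theta\le1$, and $1+\theta\le u'\le n/2-1$. The squared distance is at least $81\theta^2+y^2(2-\theta)^2$. For $y=3.5$, this is at least $81\cdot49/93.25>42$. For $\sigma\in\frac12\mathbb Z$, we have $\theta\in\{\frac12,1\}$, and it is at least $40.5$.

Thus non-neighbors that are not facing are more than $6.3$ apart. During step 1, the planned distances differ from those of some $F(\sigma,y)$ by at most $0.06$. This proves (a).

(b) During the last move, the horizontal coordinates are distinct, fixed numbers of the form $4.5k\pm(1+r)/2$, with $k$ an integer. Their gaps are at least $1+r$, with equality for agents $i$ and $n-i$. With (a), this gives the clearance bounds and $s(\tau)=r$. Consequently,
$$\frac{\ln(\rho_0/r)}{\tau}\le\gamma\le\frac{\ln(\rho_0/r)}{\tau-h}.$$
It follows that $m_{\mathcal H}\le500Nn^2\ln n/\underline w\le n^{11/4}$, since $N\le\sqrt n$ and $n_0$ is large.

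(c) Actual distances are always at least $0.99$. By the packing bound in Theorem 1, weighted degrees are bounded by a constant. Each coordinate of $\Phi_\beta(\delta_i)-\Phi_\beta(\delta_j)$ has magnitude at most $2\rho_0^\beta\le2$. Hence (1) gives $\|\dot e_{ij}\|\le3+O(m)\le n^3$. A round lasts at most $1/J=n^{-6}$, which proves (c). ∎

### D. The Gain Gap

Define
$$m_-=\frac{4\cdot10^7\,N^5\ln n}{\underline w},\qquad m_+=\frac{n^2}{640\,N^3\ln n}.$$

**Theorem 2 (Colorability controls the safe gain).** *The maneuver above has the following properties.*

*(a) If $G$ is not 3-colorable, every gain $m\ge m_-$ is safe.*

*(b) If $G$ is 3-colorable, there is a ball of admissible initial errors, of radius $n^{-3}$, from which every solution with $0\le m\le m_+$ has two agents closer than $d_{\rm safe}$ at time $\tau$.*

*Proof of (a).* Gains above $n^{11/4}$ exceed $m_{\mathcal H}$ and are safe. Let $m_-\le m\le n^{11/4}$, and take an admissible solution. Before the last move, the constraints hold because $s>\rho_0$. Since $s\ge r$ always and $V=\|\boldsymbol\eta\|^2$ is nonincreasing, it suffices to show that $V<r^2/2$ after the $J$ rounds.

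Suppose instead that $V\ge r^2/2$ throughout the rounds. Fix a round, and evaluate $V$, the errors $e_{ij}$, and the flags at its start. By Lemmas 2(a) and 3(c), each flagged pair of non-neighbors spends a whole hold at distance at most
$$\sqrt{36-r^2}+r^3<6.$$
Neighbors are within range throughout. Thus every flagged pair has weight at least $\underline w$ for a time at least $h$.

Lemma 3(c) also gives $\|e_{ij}(t)\|^2\ge\frac12\|e_{ij}\|^2-r^6$ during the round. By (2) and Lemma 1, the round decreases $V$ by at least
$$2m\underline wh\sum_{\text{flagged}}\Big(\tfrac12\|e_{ij}\|^2-r^6\Big)\ge m\underline wh\Big(\frac{nV}{400N^4}-r^4\Big)\ge\frac{m\underline whn}{800N^4}\,V.$$
The last step uses $V\ge r^2/2$ and $n^3\ge1600N^4$. By (7), after $J$ rounds,
$$V\le\frac{\rho_0^2}{2}\exp\Big(-\frac{m\underline w\tau}{16800N^4}\Big)\le\frac{\rho_0^2}{2n^2}<\frac{r^2}{2},$$
a contradiction.

*Proof of (b).* Let $\chi\in\{0,1,2\}^N$ be a proper coloring, and put $f=b+E(8r\chi)$. Then $0\le f_i\le44Nr$, and neighbors satisfy
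$$|f_i-f_j|\le L:=40Nr/\ell=80N^2r/n.$$
Take any stacked initial error within Euclidean distance $r^3$ of the one with $\delta_i=(2+f_i,0)$. It is admissible, because $\sqrt2\,(44Nr\sqrt n+r^3)\le\rho_0$.

By (1), $\sum_i\delta_{i,2}^2$ is nonincreasing. The vertical component of every $e_{ij}$ therefore has magnitude at most $2r^3$ at all times.

For the horizontal components, let $g(z)=z+z^\beta$ and solve $\dot z=-g(z)$ with $z(0)=2$. Then $z\ge1.99$ on $[0,\tau]$. Define the drift
$$v_i=\delta_{i,1}-z-f_i,$$
so that $|v_i(0)|\le r^3$. Let $t_1\le\tau-h$ be maximal such that $\max_i|v_i|\le r/2$ on $[0,t_1]$.

On this interval every pair is clear. Indeed, the entries of $E(8r\chi)$ differ by at most $16r$, and by at least $8r$ on conflict pairs. Lemmas 2(b) and 3(a) then show that the only links are those of the cycle. Their weights are at most $1$, and
$$\dot v_i=-\big(g(\delta_{i,1})-g(z)\big)-m\sum_{j=i\pm1}w_{ij}\,(v_i-v_j+f_i-f_j).$$
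Since $g$ is 2-Lipschitz on $[1,\infty)$, the first term has magnitude at most $90Nr$.

To control the drift despite the varying weights, we use the hyperbolic-cosine potential familiar from balancing games [13]:
$$S=\sum_i\cosh(\kappa v_i),\qquad\kappa=\frac{10\ln(2n)}{r}.$$
The contribution of a cycle edge $ij$ to $\dot S$ is
$$-m\kappa w_{ij}(\sinh\kappa v_i-\sinh\kappa v_j)(v_i-v_j+f_i-f_j)\le\frac{m\kappa^2L^2}{4}(\cosh\kappa v_i+\cosh\kappa v_j).$$
This follows from the mean value theorem and the inequality $-a(a+a')\le a'^2/4$. Each agent lies on two edges, so
$$\dot S\le\big(90Nr\kappa+m\kappa^2L^2/2\big)S.$$
Using $S(0)\le ne^{\kappa r^3}$ and $e^{\kappa|v_i|}\le2S$, we obtain on $[0,t_1]$
$$|v_i|\le r^3+\frac{\ln(2n)}{\kappa}+90Nr\tau+\frac{m\kappa L^2\tau}{2}=r^3+0.19\,r+\frac{32\,mN^3\ln(2n)}{n^2}\,r\le0.3\,r.$$
Maximality forces $t_1=\tau-h$.

Agents $\ell$ and $n-\ell$ lie in the cores of vertices $1$ and $N$, so $b_{\ell,n-\ell}\le-120r$. The pair is clear at time $\tau-h$. By Lemma 3(c), the horizontal component of $e_{\ell,n-\ell}(\tau)$ lies in $[-\rho_0,-102r]$. Lemma 3(b) now gives
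$$\|x_\ell(\tau)-x_{n-\ell}(\tau)\|\le1+r-102r+2r^3<1.\qquad∎$$

## V. Limits on Coupling-Gain Selection

Taking $n$ to be a large power of $N$ makes the gap in Theorem 2 nearly as wide as Theorem 1 allows. The physical parameters remain those of Section IV.

**Theorem 3 (Hardness of gain selection).** *Fix $0<\varepsilon<1$. Among planar waypoint maneuvers satisfying Assumption 1, with $d_{\rm safe}=1$, $R_c=6$, $\rho_0=1/100$ and $\mathcal H$ a cycle, it is NP-hard to distinguish the following cases.*

*(a) Every gain $m\ge n^{\varepsilon}$ is safe.*

*(b) Every gain $m\le n^{2-\varepsilon}$ produces a collision from an open set of admissible initial errors.*

*Proof.* Deciding 3-colorability is NP-complete [14]. Fix an integer $k>5/\varepsilon$. Add isolated vertices to $G$ until $N$ exceeds a sufficiently large constant, and take $n=2N^k$. Then $n\ge n_0N^2$, $m_-\le n^\varepsilon$, and $m_+\ge n^{2-\varepsilon}$. The construction takes time polynomial in $N$. By Theorem 2, non-colorable graphs give case (a) and colorable graphs give case (b). ∎

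**Corollary 1 (Optimality of the exponent).** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time gain rule has ratio $O(n^{2-\varepsilon})$. Unless NP = coNP, no certificate system has ratio $O(n^{2-\varepsilon})$.*

*Proof.* Apply the reduction with a rational $\varepsilon'\in(0,1)$ satisfying $\varepsilon'\le\varepsilon/3$, and with $N$ sufficiently large. If $G$ is not 3-colorable, such a rule returns a safe gain at most
$$O(n^{2-\varepsilon})(1+n^{\varepsilon'})\le n^{2-\varepsilon'}.$$
If $G$ is 3-colorable, no gain this small is safe. The rule would therefore decide 3-colorability. Likewise, an accepted certificate for a gain $m\le n^{2-\varepsilon'}$ would be a polynomial-size proof that $G$ is not 3-colorable. ∎

The second statement covers Lyapunov, barrier, and sum-of-squares certificates whenever they have polynomial size and can be checked in polynomial time. It allows unlimited time for finding them.

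**Corollary 2 (Exact order of conservatism).** *The worst-case ratio of rule (4) is $\Theta(n^2)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $G=K_4$ and let $n$ be a large multiple of $8$. Theorem 2(a) gives $m^*=O(\ln n)$. The cycle has $\lambda_2\le4\pi^2/n^2$, and Lemma 3(b) gives $\gamma\ge4000\ln(n/100)$. Hence $m_{\mathcal H}=\Omega(n^2\ln n)$. ∎

**Remark 2.** The hardness does not rely on large centroid errors or on poor knowledge of the initial state. For every coloring, the ball in Theorem 2(b) lies in the admissible set where $\|\delta_i(0)-(2+b_i,0)\|\le17/n$ for all $i$. Theorem 3 therefore holds even when each initial position is given to within $17/n$. Nor does it rely on nonuniqueness of Filippov solutions, since both parts of Theorem 2 apply to every solution.

**Remark 3.** The results of this section also hold for $d=3$. Read $|\zeta|$ as the larger magnitude of the two transverse components, which leaves Lemma 1 unchanged. Let each round contain one revolution in each coordinate plane through the first axis. Turn between these planes by moving the height vector through $(3.5,0)$, $(2.4,2.4)$, $(0,3.5)$, and back in reverse. Its norm stays in $[3.18,3.5]$, so no additional link forms.

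In Lemma 2(a), use the plane of the larger component. The other component adds at most $\rho_0|\zeta|$ to the squared distance, and the bound $-11|\zeta|$ is preserved. In Lemma 2(b), the other component only increases the distance. The plan has at most $42nJ$ moves, so it suffices to double $m_-$.

## VI. Conclusion

This paper determined how far the gain rule of [1] can be improved in the worst case. For scalar gains, fixed physical parameters, and safety over all admissible initial errors, the rule has ratio $\Theta(n^2)$ on planar maneuvers with the benchmark radii. Reducing the exponent in polynomial time would imply P = NP, and reducing it with short certificates would imply NP = coNP. The obstruction lies in the links that the rule ignores. They can lower the required gain by a nearly quadratic factor, but deciding whether some initial error avoids them is as hard as graph coloring.

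The results are asymptotic and leave room for better rules on restricted classes of maneuvers. The hard plans have clearance $1/n$ and speeds that grow polynomially with $n$, as the model of [1] permits. The corresponding questions for uniformly bounded speeds, exactly known initial states, and non-scalar coupling matrices are not settled here.
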